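# Phase retrieval and compressed sensing with random generative priors: the min-cut threshold and how to reach it

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noiseless compressed sensing and real phase retrieval for signals generated by neural networks with Gaussian weights. We prove that the perfect recovery threshold is a minimum cut of the network, for every feed-forward architecture and a broad class of activations, latent distributions and measurement non-linearities. We then show that an efficient algorithm can reach this threshold. For a ReLU layer with $k$ latent variables uniform on $[0,1]$ and at least $6k$ outputs, $(1+\epsilon)k$ phaseless Gaussian measurements give arbitrarily small error in quadratic time, while $(1-\epsilon)k$ are insufficient for any estimator. The same holds for open families of deep networks with Gaussian latent variables. Finally, we determine how fast depth closes the algorithmic gap of constant-width ReLU networks: the decay is doubly exponential.

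## 1 Introduction

Generative networks are now a standard alternative to sparsity as a model of structure in inverse problems [2]. When their weights are random, one can ask for sharp recovery thresholds. We observe

$$
\mathbf y=\varphi(A\mathbf x^\star)\in\mathbb R^n,\qquad \mathbf x^\star=G(\mathbf z)=\sigma^{(L)}\big(W^{(L)}\cdots\sigma^{(1)}(W^{(1)}\mathbf z)\big)\in\mathbb R^d. \tag{1}
$$

Here $\varphi(u)=u$ gives compressed sensing and $\varphi(u)=|u|$ gives phase retrieval. The layers have widths $k_0=k,k_1,\dots,k_L=d$, and $\mathbf z$ has i.i.d. entries of law $P_z$. The matrices are known and independent, with i.i.d. centred Gaussian entries of variance one over the number of columns. We let $d\to\infty$ at fixed depth, with $n/d\to\alpha$ and $k_l/d\to\kappa_l\in(0,\infty)$, and write $\rho=\kappa_0$.

Two thresholds describe the problem. Above $\alpha_{\rm IT}$ some estimator has vanishing mean squared error. Above $\alpha_{\rm alg}$ this is achieved by approximate message passing (AMP) [3]. The interval between them is the *hard phase*.

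Aubin, Loureiro, Baker, Krzakala and Zdeborová [1] used a counting argument to obtain

$$
\alpha_{\rm IT}=\min_{0\le l\le L}\kappa_l\quad\text{(linear)},\qquad \alpha_{\rm IT}=\min\Big(\rho,\frac{\kappa_1}2,\dots,\frac{\kappa_L}2\Big)\quad\text{(ReLU)}. \tag{2}
$$

They considered a formula for general architectures to be out of reach. Numerically, they found that phase retrieval has a small hard phase, which disappears at isolated values of $\rho$ and shrinks with depth.

**Previous results on generative priors:** The replica formula of [3] is proved for separable priors in [4], for two layers in [5], and at any depth, with noise and smooth bounded activations, in [6]. Maillard et al. [7] derive the perfect recovery threshold of linear Gaussian priors from such a formula. For separable priors, dimension counting goes back to Wu and Verdú [8]. Ma, Xu and Maleki [9] extend the converse to non-linear measurements for Lipschitz decoders, and ask whether this restriction can be removed.

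On the algorithmic side, Hand, Leong and Voroninski [10] solve phase retrieval with expansive ReLU priors from $CkL\log(k_1\cdots k_L)$ measurements. Cocola [11] relaxes the expansivity. The sharp limit has been approached by designing the measurement matrix, through spatial coupling [12] or a spiky spectrum [9]. Lattice reduction attains it in phase retrieval for signals in a known subspace, with exponentially precise data [13]. We know of no efficient algorithm previously proved to attain $\alpha_{\rm IT}$ with a ReLU prior and i.i.d. measurements.

**Summary of results:**

(a) We prove a min-cut formula for $\alpha_{\rm IT}$ for general feed-forward networks, including skip connections (Theorem 1). It contains (2). Below the threshold, every estimator has error bounded away from zero. For Gaussian matrices this also answers the question of [9].

(b) We prove that $\alpha_{\rm alg}=\alpha_{\rm IT}$, in both problems, for open families of ReLU priors with arbitrarily small $\rho$ (Theorems 4 and 6).

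(c) We bound the hard phase of deep ReLU priors whose bottleneck is not the latent layer (Theorem 7). It shrinks exponentially with depth for bounded width ratios, and doubly exponentially for equal widths. Both rates are attained.

## 2 Information theoretical analysis

### 2.1 General feed-forward priors

Call $\sigma:\mathbb R\to\mathbb R$ *regular* if removing finitely many points leaves open intervals of two kinds. On the first kind $\sigma$ is constant. On the second, called *active*, it has a bounded, uniformly continuous derivative that is non-zero almost everywhere. Examples are ReLU, leaky ReLU, tanh, sign, sine, absolute value and hard thresholding.

An architecture is a finite directed acyclic graph with one source $0$ and one sink. Vertex $v$ carries $k_v$ neurons, with $k_v/d\to\kappa_v\in(0,\infty)$, and

$$
\mathbf h_0=\mathbf z,\qquad \mathbf u_v=\sum_{v'\to v}W_{vv'}\mathbf h_{v'},\qquad \mathbf h_v=\sigma_v(\mathbf u_v).
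$$

The signal $\mathbf x^\star=G(\mathbf z)$ is the output of the sink. The matrices are distributed as in (1), and $\varphi$ and all $\sigma_v$ are regular. The law $P_z$ has finite second moment $q_0$. It is a mixture of a discrete law and an absolutely continuous law, the latter with weight $p_0$.

Throughout, $\xi$ and $\eta$ are independent standard Gaussians. Set $\tau_v^2=\sum_{v'\to v}q_{v'}$ and $q_v=\mathbb E\sigma_v(\tau_v\xi)^2$, and assume that all $q_v$ are positive. Let $p_v$ be the probability that $\tau_v\xi$ lies in an active interval of $\sigma_v$. Define $p_\varphi$ in the same way, viewing the measurements as one more layer.

A neuron or measurement is *active* if its pre-activation lies in an active interval. A latent coordinate is active if it is not an atom of $P_z$. Given the earlier layers, $\mathbf u_v$ has i.i.d. Gaussian entries. By induction, $\|\mathbf h_v\|^2/k_v\to q_v$, and the fractions of active units converge to $p_v$ and $p_\varphi$, in probability.

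### 2.2 Perfect recovery threshold

A *cut* is a set of vertices meeting every path from the source to the sink. It may contain either endpoint. Put

$$
\mathcal C=\min_{\text{cuts }S}\ \sum_{v\in S}p_v\kappa_v,\qquad \operatorname{err}(\hat{\mathbf x})=\frac1d\min_\pm\|\hat{\mathbf x}\pm\mathbf x^\star\|^2 .
$$

Estimators are measurable functions of $\mathbf y$ and of all the matrices, possibly randomised. We write w.h.p. for "with probability tending to one".

**Theorem 1.** *Let $p_\varphi>0$. Then $\alpha_{\rm IT}=\mathcal C/p_\varphi$, in the following sense.*

*(i) If $\alpha p_\varphi>\mathcal C$, a sample $\hat{\mathbf x}$ from the posterior is w.h.p. a scalar multiple of $\mathbf x^\star$, and $\mathbb E\operatorname{err}(\hat{\mathbf x})\to0$. The scalar is $1$ in compressed sensing and $\pm1$ in phase retrieval.*

*(ii) If $\alpha p_\varphi<\mathcal C$, there is $c>0$ such that every estimator has $\operatorname{err}(\hat{\mathbf x})\ge c$ w.h.p.*

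In a chain every single layer is a cut, which gives (2). Part (i) uses the standard covering argument of probabilistic embedding theorems [14]. For (ii), a count of dimensions is not enough, because the error must stay bounded below as $d\to\infty$. We control a Jacobian determinant by advancing along disjoint paths, a device borrowed from network coding [15].

*Proof of (i).* Fix a minimising cut $S$ and let $R=\lfloor d(\mathcal C+\alpha p_\varphi)/2\rfloor$. Let $\mathcal X$ be the set of outputs $G(\mathbf z')$ for which at most $R$ units in $S$ are active.

Prescribe the interval or breakpoint containing each pre-activation, and the positions and values of the inactive latent coordinates. There are countably many choices. For each one, $G(\mathbf z')$ is a Lipschitz function of the active outputs in $S$. Hence $\mathcal X$ has Hausdorff dimension at most $R$.

W.h.p. $0\ne\mathbf x^\star\in\mathcal X$, and the set $I$ of active measurements has $|I|>R$. An active measurement has an absolutely continuous law. By Sard's theorem it is almost surely not a critical value of $\varphi$, so it has countably many preimages.

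Condition on $G$, $\mathbf z$ and $A\mathbf x^\star$, and fix one of the countably many preimages $\mathbf t$ of $\mathbf y_I$. The restriction of $A$ to $(\mathbf x^\star)^\perp$ is still Gaussian. If $\mathbf x'$ is at distance at least $\epsilon$ from the line $\mathbb R\mathbf x^\star$, it follows that

$$
\mathbb P(\|A_I\mathbf x'-\mathbf t\|\le\delta)\le C_{d,\epsilon}\,\delta^{|I|}.
$$

Cover the set of such points of $\mathcal X$ by subsets of diameters $\delta_i$, with $\sum_i\delta_i^{|I|}$ arbitrarily small. A union bound on each event $\{\|A\|\le K\}$ shows that, almost surely, none of these points solves $A_I\mathbf x'=\mathbf t$. Letting $\epsilon\to0$, every point of $\mathcal X$ consistent with $\mathbf y$ lies in $\mathbb R\mathbf x^\star$.

A posterior sample has the same joint law with the data as $\mathbf x^\star$. It is therefore consistent with $\mathbf y$, lies in $\mathcal X$ w.h.p., and satisfies $\|\hat{\mathbf x}\|/\|\mathbf x^\star\|\to1$. So the error tends to zero in probability. Regular functions grow at most linearly, so $\|\mathbf x^\star\|^2/d$ is uniformly integrable and the expected error also tends to zero. ∎

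*Proof of (ii).* Put $\gamma=(\mathcal C-\alpha p_\varphi)/6$. In this proof, constants may depend on the model and on $\gamma$, but not on $d$. W.h.p. $\|\mathbf z\|\le C\sqrt d$, and all the Gaussian matrices below have norm at most $C$.

*Step 1: disjoint paths.* Write $P_z=p'P'+(1-p')P''$, where $P'$ has a bounded density and $p'$ is close to $p_0$. Call a latent coordinate *good* if it was drawn from $P'$. Call another neuron good if $|\sigma_v'|\ge\lambda$ at its pre-activation.

For suitable $p'$ and $\lambda>0$, w.h.p. every cut contains at least $R=\lfloor(\mathcal C-\gamma)d\rfloor$ good units. The max-flow min-cut theorem then gives $R$ disjoint paths of good units from the source to the sink.

Condition on which latent coordinates are good and on the values of the others. From now on $\mathbf z$ denotes the vector of good coordinates. Its density is at most $C^d$.

*Step 2: the Jacobian.* Let $J$ be the Jacobian of $G$ at $\mathbf z$. Form $\tilde W_{vv'}$ by resampling the action of $W_{vv'}$ on the line spanned by $\mathbf h_{v'}$. The new matrices have the original joint law and are independent of $\mathbf z$ and of all pre-activations, on which we condition in this step. Let $\tilde J$ be the Jacobian formed with the new matrices and the original slopes $\sigma_v'(\mathbf u_v)$. The rank of $J-\tilde J$ is at most the number of edges of the graph.

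Process the vertices in topological order. Let $F$ be the $R\times R$ matrix whose rows are the gradients of the last processed unit on each path. The gradients are computed with $\tilde W$, with respect to the $R$ starting coordinates. Initially $F$ is the identity, and at the end it is a submatrix of $\tilde J$.

At vertex $v$, let $Q$ be the set of path neurons in $v$, and $P$ the set of their predecessors. The pre-activations in $Q$ have gradients $\tilde W_{QP}F_P+BF$, for some $B$ independent of the block $\tilde W_{QP}$. Here we use that $F$ is almost surely invertible, by induction. Processing $v$ therefore multiplies $|\det F|$ by at least

$$
\lambda^{|Q|}\,|\det(\tilde W_{QP}+B_P)|,
$$

where $B_P$ consists of the columns of $B$ indexed by $P$.

This determinant is the product of the distances from each row to the span of the preceding rows. Conditionally, each distance is the norm of a Gaussian vector in some dimension $i\in\{1,\dots,|Q|\}$, with covariance at least $c/d$ times the identity. Its moment of order $-1/2$ is at most $C(d/i)^{1/4}$, whatever the mean. The product of these bounds is $C^{|Q|}(d^{|Q|}/|Q|!)^{1/4}\le e^{Cd}$.

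By Markov's inequality, the final matrix has $|\det F|\ge e^{-Cd}$ w.h.p. Since $\|F\|\le C$, at most $\gamma d$ of its singular values lie below a suitable constant $s_0>0$. Thus $J$ has at least $(\mathcal C-2\gamma)d-O(1)$ singular values of size at least $s_0$.

*Step 3: additional measurements.* Let $A'$ consist of $\lfloor\gamma d\rfloor$ new independent rows distributed like those of $A$. Stack the active rows $A_I$ and $A'$ into a matrix $\bar A$. W.h.p. it has $N\le(\alpha p_\varphi+2\gamma)d$ rows.

Intersect the left singular space found in Step 2 with $(\mathbf x^\star)^\perp$. The intersection has dimension at least $N+\gamma d$. Given $G$, $\mathbf z$ and $A\mathbf x^\star$, the restriction of $\bar A$ to it is a Gaussian matrix, whose $N$-th singular value is bounded below w.h.p. Hence, for a constant $s_1>0$, w.h.p.

$$
s_N(\bar AJ)\ge s_1. \tag{3}
$$

*Step 4: a volume bound.* Fix all matrices. Divide $\mathbb R$ into open intervals at the breakpoints and at the multiples of a small $\zeta>0$. A *cell* is the set of $\mathbf z'$ with $\|\mathbf z'\|\le C\sqrt d$ for which every pre-activation, including those of the measurements, lies in a prescribed interval. There are $O(d)$ pre-activations, of total norm $O(\sqrt d)$, so there are at most $C_\zeta^d$ non-empty cells.

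On a cell, $I$ is constant and $\mathbf y$ is a function of $A_IG(\mathbf z')$. By Step 3, we need only consider cells containing a point at which (3) holds. Fix such a cell and point, and let $T$ be the row space of $\bar AJ$ there.

For $\mathbf z',\mathbf z''$ in the cell, $G(\mathbf z')-G(\mathbf z'')=J'(\mathbf z'-\mathbf z'')$, where $J'$ is formed with secant slopes in place of derivatives. By uniform continuity, a small constant $\zeta$ ensures $\|\bar A(J'-J)\|\le s_1/2$. Therefore

$$
\|\bar AG(\mathbf z')-\bar AG(\mathbf z'')\|\ge\tfrac{s_1}2\|\mathbf z'-\mathbf z''\|\qquad\text{if }\mathbf z'-\mathbf z''\in T. \tag{4}
$$

Fix the randomness of the estimator, and consider the points of the cell where its error is at most $\delta^2$. The map $\bar AG$ sends them into

$$
\Big\{(\mathbf a,\mathbf b):\ \|\mathbf a\|\le C\sqrt d,\ \ \min_\pm\|\mathbf b\pm A'\hat{\mathbf x}(\mathbf a)\|\le C\delta\sqrt d\Big\}.
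$$

A ball of radius $C\sqrt d$ has volume $e^{O(d)}$ in any dimension, so this set has volume at most $C^d\delta^{\lfloor\gamma d\rfloor}$. By (4), a bound of the same form holds for each slice, parallel to $T$, of the set of successful points. Integrate over $T^\perp$, multiply by the density bound and sum over cells. The success probability is at most $C^d\delta^{\lfloor\gamma d\rfloor}+o(1)$, which tends to zero for a small constant $\delta$. ∎

### 2.3 Algorithmic threshold

We now return to chains (1), with $\varphi(u)\in\{u,|u|\}$, linear or ReLU layers, and Gaussian or uniform $P_z$. By homogeneity we may assume $\mathbb Ez^2=1$ and write ReLU as $\sqrt2\,u_+$. Every layer then has second moment one.

For $V\in(0,1]$ and $r\ge0$, let $U=\omega+\sqrt V\xi$ with an independent $\omega\sim\mathcal N(0,1-V)$. Let $Y=\sqrt r\,\sigma(U)+\eta$, and define

$$
E(V,r)=\operatorname{mmse}(\sigma(U)\mid\omega,Y),\qquad a(V,r)=rE(V,r),
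$$

$$
b(V,r)=1-\frac{\operatorname{mmse}(U\mid\omega,Y)}V,\qquad b_\varphi(V)=1-\frac{\operatorname{mmse}(U\mid\omega,\varphi(U))}V .
$$

These functions are continuous. The Gaussian Poincaré inequality gives $E\le V$. A linear layer has $a=b=rV/(1+rV)$ and $E=(1-a)V$.

Write $E_l,a_l,b_l$ for the functions of layer $l$ evaluated at $(V_{l-1},r_l)$. With $V_l$ equal to one minus the overlap and $r_l$ its conjugate parameter, the state evolution of [1, 3] is

$$
V_0=\operatorname{mmse}(z\mid\sqrt{r_0}z+\eta),\qquad V_l=E_l,\qquad r_{l-1}=\frac{\kappa_l}{\kappa_{l-1}}\frac{b_l}{V_{l-1}},\qquad r_L=\alpha\frac{b_\varphi(V_L)}{V_L}. \tag{5}
$$

Iterate it from $V_l=1$, $r_l=0$, and let $\alpha_{\rm alg}$ be the infimum of the $\alpha$ for which $V_L\to0$. Starting from an infinitesimal overlap, as in [1], changes none of our bounds.

A *stalling point* is a solution of (5) with all $V_l>0$. In the variables $D_l=\kappa_lr_lV_l$, it satisfies

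$$
D_{l-1}=\kappa_lb_l,\qquad D_l=\kappa_la_l,\qquad D_L=\alpha b_\varphi(V_L). \tag{6}
$$

One can read $D_l$ as the effective number of measurements, divided by $d$, that reach layer $l$.

**Lemma 2.** *If there is no stalling point, then $V_L\to0$. Conversely, let $P_z=\mathcal N(0,1)$, choose $V_0\in(0,1)$ and $r_1,\dots,r_L>0$, and define $V_l=E_l$. If*

$$
\rho(1-V_0)\ge\kappa_1b_1,\qquad \kappa_la_l\ge\kappa_{l+1}b_{l+1}\quad(1\le l<L), \tag{7}
$$

*then $\alpha_{\rm alg}\ge a_L$.*

*Proof.* By data processing, $E$ increases in $V$ and decreases in $r$, while $b$ increases in $r$. The ratios $b/V$ and $b_\varphi/V$ decrease in $V$ (compare [4]). To see this, let $\omega_q$ be a Brownian motion with $\omega_1=U$. The process $(U-\omega_q)/(1-q)$ is a martingale in the filtration enlarged by $(U,\eta)$. Its conditional expectation given $(\omega_{\le q},Y)$ is a martingale with second moment $b(1-q,r)/(1-q)$, which must increase in $q$. The same argument applies to $b_\varphi$.

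The iteration is therefore monotone, with each $V_l$ decreasing and each $r_l$ increasing. If $V_L$ has a positive limit, so do all $V_l$, because $E\le V$. The limit is then a stalling point.

For the converse, put $r_0=1/V_0-1$ and let $\alpha\le a_L$. By (7) and $b_\varphi\le1$, one update from the chosen point lowers no $V_l$ and raises no $r_l$. By monotonicity, the iteration never passes this point. ∎

State evolution for multi-layer AMP is proved in [16]. Our posterior means need not be Lipschitz, so we include the approximation argument that turns (5) into an algorithm.

**Proposition 3.** *Let $\alpha>\alpha_{\rm alg}$ and $\epsilon>0$. There is an algorithm using $O(d^2)$ arithmetic operations whose output satisfies $\|\hat{\mathbf x}-\mathbf x^\star\|^2\le\epsilon d$ w.h.p. Consequently $\alpha_{\rm alg}\ge\alpha_{\rm IT}$.*

*Proof.* We use the master theorem of [17, Theorem 2.10; Appendix F for unequal widths]. Consider a fixed program that starts from i.i.d. Gaussian vectors, applies polynomially bounded coordinatewise maps, and multiplies by our matrices or their transposes. Empirical averages of polynomially bounded functions of its vectors converge almost surely to expectations of scalar variables. For a matrix $W$ with limiting ratio $\beta$ of rows to columns, these variables are

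$$
Wf\ \mapsto\ \hat f+\sum_g\mathbb E\Big[\frac{\partial f}{\partial\hat g}\Big]g,\qquad W^{\top}g\ \mapsto\ \hat g+\beta\sum_f\mathbb E\Big[\frac{\partial g}{\partial\hat f}\Big]f .
$$

The sums run over earlier arguments of $W^\top$ and of $W$ respectively. The hatted variables are centred Gaussian, with $\mathbb E\hat f\hat f'=\mathbb Eff'$ and $\mathbb E\hat g\hat g'=\beta\,\mathbb Egg'$. The families attached to different matrices or transposes are independent of each other and of the initial variables.

Begin the program by generating the data. In the scalar description, $U_l=\hat H_{l-1}$ and $H_l=\sigma^{(l)}(U_l)$. The algorithm maintains vectors whose scalar variables $(\omega_l,Y_l)$ have, jointly with $U_l$, the law used to define $E$. At the measurement layer it uses $\mathbf y$ in place of $Y_l$, and at the latent layer there is no $\omega$. All coefficients above are constants, so the algorithm can subtract every correction term except the one containing the unknown $H_{l-1}$.

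*Forward update.* Choose a smooth Lipschitz $f(\omega_l,Y_l)$ close in $L^2$ to $\mathbb E[H_l\mid\omega_l,Y_l]$. Multiply by the next matrix and subtract the corrections to obtain $\hat f$. The Gaussian pair $(U_{l+1},\hat f)$ has the second moments of $(H_l,f)$. Hence $\omega_{l+1}=\mathbb E[U_{l+1}\mid\hat f]$ has residual variance arbitrarily close to the value in (5).

*Backward update.* Choose a smooth Lipschitz $g$ close in $L^2$ to $g^*=\mathbb E[U_l-\omega_l\mid\omega_l,Y_l]/V_{l-1}$. Gaussian integration by parts gives $\mathbb E\,\partial g/\partial U_l=\mathbb Egg^*$. Multiplying by the transpose and subtracting the known corrections leaves $\beta\,\mathbb E[gg^*]H_{l-1}+\hat g$. This is a Gaussian channel with signal-to-noise ratio $\beta(\mathbb Egg^*)^2/\mathbb Eg^2$, which is arbitrarily close to $\beta b_l/V_{l-1}$.

By continuity, any fixed number of iterations of (5) can be followed to any accuracy with $O(1)$ matrix-vector products. The last claim follows from Theorem 1(ii). ∎

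W.h.p. this algorithm is Lipschitz in $\mathbf y$, with a constant independent of $d$. It therefore tolerates arbitrary perturbations of $\mathbf y$ of norm $c_\epsilon\sqrt n$.

## 3 Phase diagrams

All results in this section hold for both compressed sensing and phase retrieval. From here on, $c$ and $C$ are positive absolute constants, and $\phi$ and $\Phi$ are the standard Gaussian density and distribution function.

### 3.1 Single-layer generative prior

**Theorem 4.** *Let $\mathbf x^\star=\operatorname{relu}(W\mathbf z)$, with $\mathbf z$ uniform on $[0,1]^k$. For every $0<\rho\le1/6$,*

$$
\alpha_{\rm alg}=\alpha_{\rm IT}=\rho .
$$

By comparison, AMP with a sparse Gaussian prior needs $\alpha\ge1/2$ for phase retrieval, however small the fraction of non-zero entries [4].

The proof compares three effects of order $\sqrt V$. The missing signs and the kink of the ReLU waste measurements, while the boundary of the latent support saves them. We use the notation

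$$
X=U/\sqrt V,\qquad w=\omega/\sqrt V,\qquad s=2rV,\qquad M(g)=\int_0^\infty e^{gx-x^2/2}\,dx=\frac{\Phi(g)}{\phi(g)} .
$$

Thus $X=w+\xi$. For a ReLU layer, $Y=\sqrt sX_++\eta$, $a=s\operatorname{mmse}(X_+\mid w,Y)$ and $b=1-\operatorname{mmse}(X\mid w,Y)$.

**Lemma 5.**

*(i) We have $b_\varphi(V)\ge1-\sqrt V$. If $V\le1/4$, then $b_\varphi(V)\ge1-\sqrt{V/2}$.*

*(ii) For a ReLU layer, with $\theta=\arccos(1-V)$,*

$$
a-b\le s\,\frac{\theta-\sin\theta}{2\pi V},\qquad b\ge\frac s{2(1+s)}\Big(1-\frac\theta\pi\Big),\qquad E\le V-cV^{3/2}.
$$

*(iii) If $z$ is uniform on an interval, with variance $\tau^2$, and $V=\operatorname{mmse}(z\mid\sqrt rz+\eta)$, then $rV\le1-0.48\sqrt V/\tau$.*

*Proof.* (i) In compressed sensing $b_\varphi=1$. For phase retrieval, let $Q=\mathcal N(0,1-V)$. The pair $(X,w)$ has density $\sqrt V\phi(x)e^{xw}$ with respect to $dx\otimes Q$. Given $w$ and $|X|=x$, the variance of $X$ is $x^2\operatorname{sech}^2(xw)$. Hence

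$$
1-b_\varphi(V)=\sqrt V\ \mathbb E_{\xi,\,w\sim Q}\big[\xi^2\operatorname{sech}(\xi w)\big]\le\sqrt V .
$$

The function $\operatorname{sech}u-e^{-u^2/\pi}$ has integral zero. It changes sign once on $u>0$, from negative to positive, because $u^{-2}\log\cosh u$ decreases from $1/2$ to $0$. Its expectation under any centred Gaussian is therefore non-positive.

For $V\le1/4$ we have $2(1-V)/\pi\ge h^{-2}$ with $h=1.45$. Integrating over $w$ and applying Cauchy–Schwarz gives

$$
\big(\mathbb E[\xi^2\operatorname{sech}(\xi w)]\big)^2\le\mathbb E\frac{\xi^2}{1+\xi^2/h^2}=h^2\big(1-hM(-h)\big)<\frac12,
$$

since $M(-1.45)>0.527$.

(ii) Let $\nu=\operatorname{Var}(X_+\mid w)$. Since $\operatorname{Cov}(X,X_+\mid w)=\Phi(w)$, we have $\Phi(w)^2\le\nu\le1$. The best estimators that are affine in $Y$, for fixed $w$, give

$$
a\le\mathbb E\frac{s\nu}{1+s\nu},\qquad b\ge\mathbb E\frac{s\Phi(w)^2}{1+s\nu}.
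$$

So $a-b\le s\,\mathbb E[\nu-\Phi(w)^2]$ and $b\ge\frac s{1+s}\mathbb E\Phi(w)^2$. Two copies of $U$ that are independent given $\omega$ have correlation $\cos\theta$. The arc-cosine formulas [18] then give

$$
2\,\mathbb E\Phi(w)^2=1-\frac\theta\pi,\qquad 2V\,\mathbb E\nu=E(V,0)=V-\frac{\sin\theta-\theta\cos\theta}\pi .
$$

The three bounds follow, using $E\le E(V,0)$ and $\sqrt{2V}\le\theta\le\frac\pi2\sqrt V$.

(iii) By translation and scaling, take $z$ centred and $\tau=1/2$. Linear estimation gives $V\le1/(4+r)$. For $r\le12$, this yields $1-rV\ge4/(4+r)\ge\sqrt V$.

For $r>12$, the variable $\sqrt rz$ is uniform on $[-\ell,\ell]$ with $\ell=\sqrt{3r}/2>3$. By Brown's identity, $1-rV$ is the Fisher information of $Z=\sqrt rz+\eta$. It is at least $(\mathbb Ef'(Z))^2/\mathbb Ef(Z)^2$ for $f(u)=\sinh(\lambda u)$. Use $\sinh^2u\le\frac12\cosh2u$ and $\mathbb E\cosh(\lambda Z)=e^{\lambda^2/2}\sinh(\lambda\ell)/(\lambda\ell)$ to get

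$$
1-rV\ge\frac{2\lambda e^{-\lambda^2}\tanh(\lambda\ell)}\ell .
$$

At $\lambda=1/\sqrt2$, the right side is at least $\sqrt{8/(3e)}\,\tanh(3/\sqrt2)/\sqrt r>0.96/\sqrt r\ge0.96\sqrt V$. ∎

*Proof of Theorem 4.* Theorem 1 gives $\alpha_{\rm IT}=\rho$. Suppose there is a stalling point. The normalised latent variable has variance $1/4$, so $V_1\le V:=V_0\le1/4$. In this range $\theta\le1.45\sqrt V$. By (6) and Lemma 5,

$$
\frac s{2(1+s)}(1-0.47\sqrt V)\le b_1=\rho r_0V\le\rho(1-0.96\sqrt V).
$$

Thus $s/(1+s)\le2\rho\le1/3$, and so $s\le3\rho$. Since $\theta-\sin\theta\le\theta^3/6$, we get $a_1-b_1\le0.081s\sqrt V\le0.243\rho\sqrt V$. Therefore

$$
\alpha(1-0.708\sqrt V)\le\alpha b_\varphi(V_1)=a_1\le\rho(1-0.717\sqrt V).
$$

This forces $\alpha<\rho$. Lemma 2 and Proposition 3 complete the proof. ∎

### 3.2 Multi-layer generative prior

The hard phase can also be absent at any depth, and with Gaussian latent variables.

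**Theorem 6.** *We have $\alpha_{\rm alg}=\alpha_{\rm IT}=\rho$ in each of the following cases.*

*(i) All $L$ layers are ReLU, with arbitrary $\kappa_l\ge2\rho$, and $P_z$ is uniform on $[h,h+1]$ with $h\ge CL$.*

*(ii) $P_z=\mathcal N(0,1)$. The first $t$ layers are linear, with $\rho\le\kappa_l\le2\rho$. They are followed by $j\ge1$ ReLU layers with $\kappa_l\ge2\rho$, of which the first has $\kappa_{t+1}\le(2+\epsilon_j)\rho$. Here $t\ge t_j$, and the constants $t_j$ and $\epsilon_j>0$ depend only on $j$.*

For purely ReLU networks with Gaussian latent variables, we quantify the effect of depth on the relative gap $\delta=\alpha_{\rm alg}/\alpha_{\rm IT}-1$.

**Theorem 7.** *Let $P_z=\mathcal N(0,1)$ and let all layers be ReLU. Suppose the minimum in (2) is attained at a layer $t\ge1$. Put $j=L-t$ and let $0\le m<t$.*

*(i) For arbitrary widths, $\delta\le K_j\,t^{-2}\log^3(t+1)$.*

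*(ii) If $\kappa_{t-m},\dots,\kappa_{t-1}\le\beta\kappa_t$ for some $\beta\ge1$, then $\delta\le K_{j,\beta,\vartheta}\,\vartheta^m$ for every $\vartheta\in(1-1/\beta,1)$.*

*(iii) If $\kappa_{t-m}=\dots=\kappa_t$, then $\delta\le K_j\exp(-2^m/K_j)$.*

*(iv) Fix $\rho>1/2$ and let $\kappa_1=\dots=\kappa_{L-1}=\beta\ge1$. As $L\to\infty$,*

$$
\delta=(1-1/\beta)^{L+o(L)}\quad\text{if }\beta>1,\qquad \delta=\exp(-\Theta(2^L))\quad\text{if }\beta=1 .
$$

For example, take widths $k,2k,\dots,2k,d$ with $d\ge2k$. By (iii), a depth of $\log_2\log(1/\epsilon)+O(1)$ makes phase retrieval tractable from $(1+\epsilon)k$ measurements, uniformly in $\rho$.

The proofs rest on a finer description of a ReLU layer. When its output is known much better than its input, the inactive neurons supply inequality constraints. These act like the boundary in Lemma 5(iii). Put

$$
\mu=(1+s)^{-1/2},\qquad \Lambda(\mu)=1+\log(1/\mu),\qquad \chi(\mu)=\mu\Lambda(\mu)^{3/2}\le C\sqrt\mu .
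$$

**Lemma 8.** *For a ReLU layer,*

$$
E=\mu^2V(1+e_1),\qquad 2a=(1-\mu^2)(1+e_1),\qquad 2b=1-\mu^2+\psi(V)+e_2, \tag{8}
$$

*where $c\sqrt V\le\psi(V)\le C\sqrt V$ and $|e_1|+|e_2|\le C\chi(\mu)\sqrt V$. Moreover, $a\le(1+C\sqrt V)b$. If $\mu^2=V\to0$, then $e_1/V\to\infty$.*

*Proof.* Revealing the sign of $X$ reduces its mean conditional variance given $w$ from $1$ to $1-\psi(V)$, where

$$
\psi(V)=\mathbb E\frac{\phi(w)^2}{\Phi(w)\Phi(-w)},\qquad w\sim\mathcal N\Big(0,\frac{1-V}V\Big).
$$

The integrand lies between $ce^{-w^2}$ and $Ce^{-w^2/4}$, which gives the bounds on $\psi$.

Under $Q$, let $w\sim\mathcal N(0,1-V)$ and $Y\sim\mathcal N(0,1)$ be independent. The density of $(X,w,Y)$ with respect to $dx\otimes Q$ is

$$
\sqrt V\phi(x)\exp\big(xw+\sqrt s\,x_+Y-sx_+^2/2\big).
$$

Put $g_-=-w$ and $g_+=\mu(w+\sqrt sY)$. The negative and positive half-lines have masses $\sqrt{V/2\pi}\,M(g_-)$ and $\sqrt{V/2\pi}\,\mu M(g_+)$. Write $\pi_-$ and $\pi_+$ for their posterior probabilities. The conditional means of $X$ on them are $-\ell(g_-)$ and $\mu\ell(g_+)$, where $\ell=M'/M$.

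Now decompose the variance according to the sign of $X$. On the negative half-line $Y$ is pure noise, so by symmetry the variance within this half-line contributes $\frac12(1-\psi(V))$. On the positive half-line $Y$ is a linear observation, which replaces $V$ by $\mu^2V$. The contribution is $\frac12\mu^2(1-\psi(\mu^2V))$. Adding the variance of the conditional means gives (8), with

$$
e_1=2T_+-\psi(\mu^2V),\qquad e_2=\mu^2\psi(\mu^2V)-2\,\mathbb E\big[\pi_+\pi_-(\ell(g_-)+\mu\ell(g_+))^2\big],
$$

where

$$
T_\pm=\mathbb E[\pi_+\pi_-\ell(g_\pm)^2]=\sqrt{\frac V{2\pi}}\ \mathbb E_Q\Big[\frac{\mu M(g_-)M(g_+)}{M(g_-)+\mu M(g_+)}\,\ell(g_\pm)^2\Big]. \tag{9}
$$

For $0<\lambda\le1/2$, the fraction in (9) is at most $M(g_-)^\lambda(\mu M(g_+))^{1-\lambda}$. The functions $M$ and $\ell$ are positive and increasing, with $M(g)\le\sqrt{2\pi}e^{g^2/2}$ and $\ell(g)\le1+|g|$. Since $g_-$ decreases in $w$ and $g_+$ increases in $w$, Chebyshev's association inequality bounds the expectation of the product by the product of the expectations. Under $Q$, both $g_\pm$ are centred Gaussians of variance at most one. Hence

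$$
T_\pm\le C\sqrt V\,\mu^{1-\lambda}\lambda^{-3/2}.
$$

Taking $\lambda=1/(2\Lambda(\mu))$ proves the bound on $e_1$ and $e_2$.

Together with Lemma 5(ii), this gives $a-b\le C\min(1,s)\sqrt V$ and $b\ge\min(1,s)/8$. So $a\le(1+C\sqrt V)b$.

Finally, let $\mu^2=V\to0$. Then $g_+\to Y$, and Fatou's lemma in (9) gives

$$
\liminf\sqrt{2\pi}\,T_+/V\ge\mathbb E_Q[M(Y)\ell(Y)^2]=\int_{\mathbb R}\Phi\,\ell^2=\infty .
$$

Since $\psi(V^2)\le CV$, the last claim follows. ∎

We record two consequences for a stalling point of a network whose last layer is ReLU. By (6) and Lemma 8, $D_{l-1}\ge D_l/(1+C\sqrt{V_{l-1}})$. By Lemma 5, $D_L\ge\alpha(1-\sqrt{V_L})$ and $V_L\le1-c$. Multiplying these bounds gives

$$
D_l\ge\alpha\Big(1-C\sum_{i=l}^L\sqrt{V_i}\Big),\qquad D_l\ge c^{L-l+1}\alpha . \tag{10}
$$

The $V_i$ are non-increasing in $i$, so the sum is at most $(L-l+1)\sqrt{V_l}$.

*Proof of Theorem 6.* In both cases Theorem 1 gives $\alpha_{\rm IT}=\rho$. It suffices to rule out stalling points for $\alpha>\rho$.

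(i) The normalised latent variable has standard deviation at most $1/(\sqrt{12}h)$. Lemma 5(iii) and (10) give

$$
\alpha\big(1-C(L+1)\sqrt{V_0}\big)\le D_0\le\rho\big(1-h\sqrt{V_0}\big),\qquad D_0>0 .
$$

For $h\ge C(L+1)$, this forces $\alpha\le\rho$.

(ii) Let $K$ denote constants depending only on $j$. The linear layers give $D_0=\dots=D_t$, and $D_0=\rho r_0/(1+r_0)<\rho$. By (10), $D_t\ge c^{j+1}\rho$. Each linear layer multiplies $V$ by $1-D_t/\kappa_l$. Hence $V:=V_t\le(1-c^{j+1}/2)^t$, which is as small as we wish for large $t$.

Now (10) gives $D_t\ge\rho(1-K\sqrt V)$, so $2b_{t+1}\ge1-K\sqrt V-\epsilon_j$. By (8), layer $t+1$ has $\mu^2\le\epsilon_j+K\sqrt V$. Thus $\mu$ is also as small as we wish. For small $\mu$, (8) gives $2(b_{t+1}-a_{t+1})\ge c\sqrt V$. Therefore

$$
D_{t+1}=D_t-\kappa_{t+1}(b_{t+1}-a_{t+1})\le\rho(1-c\sqrt V).
$$

On the other hand, $V_{t+1}\le C\mu^2V$ and (10) give $D_{t+1}\ge\rho(1-K\mu\sqrt V)$. The two bounds are incompatible once $K\mu<c$. ∎

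*Proof of Theorem 7.* For the upper bounds, suppose there is a stalling point at $\alpha=(1+\delta')\kappa_t/2$ with $\delta'>0$. By Lemma 2, it suffices to bound $\delta'$. Let $K$ denote constants with the dependence allowed in the statement. Since $a_t\le C$, (10) gives $\delta'\le K$. We may therefore assume that $t$, or $m$, is large.

By Lemma 5(ii), $V_l^{-1/2}$ increases by at least $c$ at each layer. Hence $V_l\le C/l^2$, which is the familiar contraction of angles in ReLU networks [19].

(i) Write $V=V_{t-1}$ and $\mu=\mu_t$. From (8), (10) and $V_t\le C\mu^2V$,

$$
1-\mu^2+C\chi(\mu)\sqrt V\ge2a_t\ge(1+\delta')(1-K\mu\sqrt V).
$$

Consequently

$$
\mu^2+\delta'\le K\chi(\mu)\sqrt V. \tag{11}
$$

If $\mu\ge V$, then $\Lambda(\mu)\le\Lambda(V)$, and (11) gives $\mu\le K\Lambda(V)^{3/2}\sqrt V$. If $\mu<V$, then $\chi(\mu)\le C\sqrt V$. Substituting back into (11), in both cases

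$$
\mu^2+\delta'\le KV\Lambda(V)^3. \tag{12}
$$

This proves (i). For (ii) and (iii), it remains to improve the bound on $V_{t-1}$.

(ii) Choose $\epsilon>0$ such that $\vartheta_1:=1+\epsilon-(1-\epsilon)/\beta<\vartheta$. We prove by downward induction that $V_l\le\vartheta_1V_{l-1}$ for $\max(t-m,l_0)\le l<t$, where $l_0$ is a large constant.

If this holds for the indices between $l+1$ and $t-1$, then

$$
\sum_{i\ge l}\sqrt{V_i}\le\Big(j+1+\frac1{1-\sqrt{\vartheta_1}}\Big)\sqrt{V_l}.
$$

For $l\ge l_0$, (10) then gives $2a_l=2D_l/\kappa_l\ge(1-\epsilon)/\beta$, and also $|e_1|\le\epsilon$ at layer $l$. By (8), $V_l/V_{l-1}=1+e_1-2a_l\le\vartheta_1$. Thus $V_{t-1}\le K\vartheta_1^m$, and (12) concludes.

(iii) Fix $K_0$ at least as large as the constants in (11) and Lemma 8. Consider the property

$$
\mu_l^2\le K_0\,\chi(\mu_l)\sqrt{V_{l-1}}, \tag{13}
$$

which holds at $l=t$. As in (12), it implies $\mu_l^2\le KV_{l-1}\Lambda(V_{l-1})^3$. For $l\ge l_0$, the term $\psi(V_{l-1})$ in (8) then exceeds $\mu_l^2+|e_2|$, so $2b_l\ge1$.

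If also $l>t-m$, equality of the widths gives $2a_{l-1}=2b_l\ge1$. By (8), this forces $\mu_{l-1}^2\le|e_1|$ at layer $l-1$, which gives (13) there. Hence (13) holds for all $\max(t-m,l_0)\le l\le t$, and on this range

$$
V_l\le C\mu_l^2V_{l-1}\le KV_{l-1}^2\Lambda(V_{l-1})^3 .
$$

For $l_0$ large, $\lambda_l=\log(1/V_l)$ satisfies $\lambda_l\ge2\lambda_{l-1}-\frac12\sqrt{\lambda_{l-1}}$. It follows that $\lambda_l-\sqrt{\lambda_l}$ at least doubles at each step. So $\lambda_{t-1}\ge2^m/K$, and (12) concludes.

(iv) Here $\alpha_{\rm IT}=1/2$ and $t=L$. The upper bounds follow from (ii) and (iii). For the lower bounds we construct points satisfying (7), with $V_0$ small and independent of $L$.

By Lemma 8, there is a constant $C_0$ such that $2a$ and $2b$ always lie within $C_0\sqrt V$ of $1-\mu^2$. By the last claim of that lemma, for small $V$ the choice $\mu^2=V$ gives

$$
V^2\le E\le2V^2,\qquad 2a\ge1+e_1-2V\ge1+V+C_0\sqrt E. \tag{14}
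$$

If $\beta=1$, take $\mu_l^2=V_{l-1}$ at every layer. Then (14) gives $a_l\ge b_{l+1}$. Since $\rho>1/2$, we also have $\rho(1-V_0)\ge b_1$ for small $V_0$. Lemma 2 yields

$$
\delta\ge2a_L-1\ge V_{L-1}\ge V_0^{2^{L-1}} .
$$

If $\beta>1$, put $\vartheta_0=1-1/\beta$. Fix $0<\epsilon<\min(\vartheta_0/3,\rho-1/2)$, and fix $B$ with $B-C_0\ge(B+C_0)\sqrt{\vartheta_0}$. Take

$$
1-\mu_l^2=\frac{1+\epsilon}\beta+B\sqrt{V_{l-1}}\quad(l<L),\qquad \mu_L^2=V_{L-1}.
$$

For small $V_0$, (8) gives $\vartheta_0-2\epsilon\le V_l/V_{l-1}\le\vartheta_0$ for all $l<L$. The choice of $B$ then gives $a_l\ge b_{l+1}$ for $l<L-1$. The two remaining conditions in (7) hold because

$$
\beta b_1\le\tfrac12+\epsilon\le\rho(1-V_0),\qquad \beta a_{L-1}\ge\tfrac12(1+\epsilon)\ge b_L .
$$

Lemma 2 and (14) give $\delta\ge V_{L-1}\ge V_0(\vartheta_0-2\epsilon)^{L-1}$. Since $\epsilon$ can be arbitrarily small, the claim follows. ∎

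## 4 Conclusion and perspectives

The perfect recovery threshold of a random feed-forward prior is a minimum cut, in which each layer counts its active neurons. With ReLU priors and i.i.d. Gaussian measurements, message passing attains this threshold on open sets of architectures, even without the signs of the measurements. For constant-width ReLU networks with $\rho>1/2$, a hard phase remains at every depth, but its size is doubly exponentially small.

Our algorithmic guarantee is an arbitrarily small mean squared error, which is the notion of perfect recovery used in [1]. We do not prove exact recovery in polynomial time. The lower bounds of Theorem 7(iv) concern the state evolution and do not exclude other efficient algorithms. We also leave open whether a purely ReLU prior with standard Gaussian latent variables can have no hard phase on an open set of widths. Lemma 8 shows that a layer of width slightly above $2k$ has $b>a$ near perfect recovery, so what is missing there is control of (6) at intermediate errors.

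## References

[1] B. Aubin, B. Loureiro, A. Baker, F. Krzakala, L. Zdeborová. Exact asymptotics for phase retrieval and compressed sensing with random generative priors. arXiv:1912.02008.

[2] A. Bora, A. Jalal, E. Price, A. Dimakis. Compressed sensing using generative models. ICML, 2017.

[3] A. Manoel, F. Krzakala, M. Mézard, L. Zdeborová. Multi-layer generalized linear estimation. ISIT, 2017.

[4] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. PNAS, 2019.

[5] M. Gabrié et al. Entropy and mutual information in models of deep neural networks. NeurIPS, 2018.

[6] H.-B. Chen, J. Xia. Free energy of multi-layer generalized linear models. arXiv:2108.12615.

[7] A. Maillard, B. Loureiro, F. Krzakala, L. Zdeborová. Phase retrieval in high dimensions: statistical and computational phase transitions. NeurIPS, 2020.

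[8] Y. Wu, S. Verdú. Rényi information dimension: fundamental limits of almost lossless analog compression. IEEE Trans. Inf. Theory, 2010.

[9] J. Ma, J. Xu, A. Maleki. Towards designing optimal sensing matrices for generalized linear inverse problems. arXiv:2111.03237.

[10] P. Hand, O. Leong, V. Voroninski. Compressive phase retrieval: optimal sample complexity with deep generative priors. arXiv:2008.10579.

[11] J. Cocola. Signal recovery with non-expansive generative network priors. arXiv:2204.13599.

[12] F. Krzakala, M. Mézard, F. Sausset, Y. Sun, L. Zdeborová. Statistical-physics-based reconstruction in compressed sensing. Phys. Rev. X, 2012. See also D. Donoho, A. Javanmard, A. Montanari, IEEE Trans. Inf. Theory, 2013.

[13] M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021. See also A. Andoni, D. Hsu, K. Shi, X. Sun, Correspondence retrieval, COLT, 2017.

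[14] K. Barański, Y. Gutman, A. Śpiewak. A probabilistic Takens theorem. Nonlinearity, 2020.

[15] S. Jaggi et al. Polynomial time algorithms for multicast network code construction. IEEE Trans. Inf. Theory, 2005.

[16] C. Gerbelot, R. Berthier. Graph-based approximate message passing iterations. Information and Inference, 2023.

[17] G. Yang. Tensor programs III: neural matrix laws. arXiv:2009.10685.

[18] Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.

[19] P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. COLT, 2018.
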